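# A percolation threshold for posterior recovery by conditional generative adversarial networks with full gradient penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Wasserstein GAN (cWGAN) of Ray, Murgoitio-Esandi, Dasgupta and Oberai penalizes the gradient of its critic in both the inferred vector and the measurement (Full-GP). Its predecessor used the inferred vector only (Partial-GP). This work asks when the extra derivative forces the critic to pool training pairs with different measurements. For a critic of unlimited capacity, it never does on unperturbed data: the two losses coincide, and both favor deterministic generators. The answer changes when the $n$ training measurements in $\mathbb R^m$ are perturbed by Gaussian noise of size $\sigma$. At the scale $\sigma\asymp n^{-1/m}/\sqrt{\log n}$, the Full-GP loss converges to an explicit average over the clusters of continuum percolation. The trained generator collapses below this scale and is consistent above it, whereas Partial-GP collapses for all $\sigma\ll n^{-1/m}$. At the critical scale, with a slowly diverging penalty weight, the posterior is recovered without bias at those measurements where the infinite cluster contains more than half of the points. The constant one half is sharp.

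## 1. Introduction

The solution of a probabilistic inverse problem is the posterior distribution of an unknown vector $x$ given a measurement $y$. When pairs $(x_i,y_i)$ can be simulated from a prior and a forward model, a conditional generator may be trained to sample from this distribution. However, the training set contains only one sample for each measurement. To learn the spread of a posterior, the training loss has to combine information from several pairs.

Adler and Öktem [2] trained such generators with the gradient penalty of [3], applied to the derivative of the critic in $x$. They observed that having one sample per measurement makes the generator collapse. Existing remedies modify the critic or add terms to the loss [2, 4, 5]. Ray et al. [1] penalize the derivative in $y$ as well, and also propose a Gaussian perturbation of the measurement at evaluation time. Their analysis replaces the penalty by an exact Lipschitz constraint, so that the loss becomes the Wasserstein distance between joint measures. Error bounds for this constrained formulation are given in [6]. The relations between joint, averaged and pointwise posterior errors are studied in [7, 8].

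The penalized objective is less well understood. In the unconditional case, Petzka et al. [9] compared one-sided and two-sided penalties, and Milne and Nachman [10] identified the one-sided population loss as a congested transport cost. In the conditional case there is an additional issue. The penalty of [1] differentiates in $y$ but interpolates only in $x$, so it is never evaluated between two training measurements. This leads to our question: *when does Full-GP tie different measurements together, and what posterior does it then learn?*

We answer it for the two-sided penalty of [1], with the critic optimized over all $C^1$ functions. Without perturbation, Full-GP and Partial-GP have the same loss (Theorem 3.1). We then apply the Gaussian perturbation of [1] during training. Asymptotically, two pairs are tied when their measurements are closer than $4\sigma\sqrt{(\log n)/m}$, and ties propagate along chains. The critic therefore compares the generator with the empirical measure of each percolation cluster (Theorem 4.1). This determines the critical order of $\sigma$ (Theorem 4.2), the sharp threshold for unbiased recovery (Theorem 4.3), and a range in which Full-GP is consistent while Partial-GP collapses (Theorem 4.4).

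Several ingredients have precedents. Ding et al. [11] add Gaussian noise to continuous labels during training and treat it as kernel smoothing. Our threshold lies below the sample spacing, where such smoothing alone does not help. The reduction of exponentially small conductances to percolation is the critical path idea of [12], made rigorous for resistor networks in [13]. Our variational argument follows the pattern of Γ-convergence on point clouds [14], although our graphs have bounded mean degree. The constant one half comes from the majority principle for medians [15], and the bias of small-sample Wasserstein losses was noted in [16]. To our knowledge, the limit of the loss and the resulting thresholds are new.

Section 2 gives the background. Section 3 treats the loss on a finite training set. Section 4 contains the convergence analysis and the comparison with Partial-GP. Section 5 gives two examples, and Section 6 concludes.

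## 2. Background

### 2.1. Problem setup

The inferred vector $X$ takes values in a compact convex set $\Omega\subset\mathbb R^{N_X}$ with nonempty interior and diameter $R$. The measurement $Y\in\mathbb R^m$ has law $\mu_Y$, and $\mu_y$ denotes the posterior. The training pairs $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$.

We write $W_1$ for the Wasserstein-1 distance and $\omega_m$ for the volume of the unit ball in $\mathbb R^m$. The abbreviation w.h.p. means with probability tending to one. Constants $C$ do not depend on $n$.

### 2.2. Conditional WGANs

We identify a generator $g(z,y)$ with the family $\nu=(\nu_y)$ of laws of $g(Z,y)\in\Omega$, where $Z$ is the latent variable. For $x\in\Omega$ and a probability measure $\beta$ on $\Omega$, let $\rho_{x,\beta}$ be the law of $x+t(X'-x)$. Here $X'\sim\beta$, and $t$ is independent and uniform on $[0,1]$.

Let $\phi_i$ be the density of $\mathcal N(y_i,\sigma^2I)$. The Full-GP loss is

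$$
\mathcal L_n(\nu)=\sup_d\frac1n\sum_{i=1}^n\int\Big[d(x_i,y)-\int d(\cdot,y)\,\mathrm d\nu_y-\lambda\int(|\nabla d(\cdot,y)|-1)^2\,\mathrm d\rho_{x_i,\nu_y}\Big]\phi_i(y)\,\mathrm dy. \tag{1}
$$

The supremum is over $d\in C^1(\Omega\times\mathbb R^m)$ with bounded gradient, and $\nabla=(\nabla_x,\nabla_y)$. For $\sigma=0$ we read $\phi_i\,\mathrm dy$ as $\delta_{y_i}$, which gives the penalized objective of [1]. For $\sigma>0$, the same objective is used with freshly perturbed measurements. The Partial-GP loss is obtained by replacing $\nabla$ with $\nabla_x$.

### 2.3. Continuum percolation

Add the origin to a Poisson process of intensity $c/\omega_m$ in $\mathbb R^m$, and join points at distance at most one. The mean degree is $c$. Let $\pi_k(c)$, $1\le k\le\infty$, be the probability that the cluster of the origin has $k$ points, and put $\theta=\pi_\infty$.

We use the following standard facts [17]. For finite $k$, the function $\pi_k$ is continuous and vanishes as $c\to\infty$. We accordingly set $\theta(\infty)=1$. If $m=1$, then $\theta(c)=0$ for all finite $c$. If $m\ge2$, then $\theta(c)\to1$ as $c\to\infty$.

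The function $\theta$ is nondecreasing. It is strictly increasing where positive, because adding independent points can connect an isolated origin to an infinite cluster. Define

$$
c_*=\inf\{c:\theta(c)>1/2\}.
$$

Then $\theta<1/2$ below $c_*$ and $\theta>1/2$ above it. This positive constant depends only on $m$, and is finite exactly when $m\ge2$.

## 3. Conditional WGAN with Full-GP on a finite training set

### 3.1. The training objective

We first remove the nonconvex part of the penalty, by a convexification of the kind suggested in [10].

**Lemma 3.1.** *Both losses are unchanged when the penalty $(s-1)^2$ is replaced by $(s-1)_+^2$.*

*Proof.* The replacement cannot decrease the supremum. For the converse, fix $d$ and $\eta>0$. The penalty is an integral against a probability measure $\rho$ that does not depend on $d$. Choose finitely many disjoint open cubes $Q$, on each of which $\nabla d$ is within $\eta$ of a constant $P_Q$, and cutoffs $\zeta_Q\in C_c^\infty(Q;[0,1])$. We may arrange that the sets $\{\zeta_Q=1\}$ carry $\rho$-mass at least $1-\eta$.

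Let $\mathbf e$ be the first coordinate direction of $x$. If $|P_Q|<1$, the equation $|P_Q+t\mathbf e|=1$ has one root in $(-2,0)$ and one in $(0,2)$. There is thus a 1-periodic $C^1$ function $\chi_Q$, with $|\chi_Q'|\le2$, whose derivative equals one of these roots outside a set of measure $\eta$ per period. If $|P_Q|\ge1$, put $\chi_Q=0$. The critics

$$
d_{\epsilon,s}=d+\epsilon\sum_Q\zeta_Q\,\chi_Q(s+x\cdot\mathbf e/\epsilon)
$$

converge uniformly to $d$ as $\epsilon\to0$. Their gradients are $\nabla d+\sum_Q\zeta_Q\chi_Q'\mathbf e+O(\epsilon)$. Averaged over $s\in[0,1]$, their two-sided penalty is at most the one-sided penalty of $d$ plus $C\eta+O(\epsilon)$. Choose $s$ no worse than the average, and let $\epsilon\to0$ and then $\eta\to0$. The same argument applies to $\nabla_x$. ∎

We use the one-sided penalty from now on. For $f\in C^1(\Omega)$, define

$$
\Phi_{x,\beta}(f)=f(x)-\int f\,\mathrm d\beta-\lambda\int(|\nabla f|-1)_+^2\,\mathrm d\rho_{x,\beta},\qquad
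D_\lambda(\alpha,\beta)=\sup_f\int\Phi_{x,\beta}(f)\,\alpha(\mathrm dx).
$$

Thus $D_\lambda$ is the unconditional loss studied in [10], and $\Phi_{x,\beta}$ is concave. Put $\psi(t)=t+t^2/(4\lambda)$. For $\lambda=\infty$ we admit only functions with $|\nabla f|\le1$, so that $D_\infty=W_1$ and $\psi(t)=t$.

**Lemma 3.2.** *We have $D_\lambda\ge W_1$, and $D_\lambda\to W_1$ uniformly as $\lambda\to\infty$. If $\bar x$ is the mean of $\beta$, then*

$$
D_\lambda(\delta_x,\beta)\ge\psi\Big(\int|x-x'|\,\beta(\mathrm dx')\Big)\ge\psi(|x-\bar x|)=D_\lambda(\delta_x,\delta_{\bar x}). \tag{2}
$$

*The second inequality is strict unless $\beta$ is carried by a half-line starting at $x$.*

*Proof.* Functions with $|\nabla f|\le1$ give $D_\lambda\ge W_1$. Since $\sup_{s\ge0}[ts-\lambda(s-1)_+^2]=\psi(t)$ for $t\ge0$, every $w\ge0$ satisfies

$$
w[f(x)-f(x')]-\lambda\int_0^1(|\nabla f(x+t(x'-x))|-1)_+^2\,\mathrm dt\le\psi(w|x-x'|). \tag{3}
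$$

We now use the block approximation of [18]. Partition $\Omega$ into $N_h$ cells of diameter at most $h$, and let $\Gamma$ be an optimal coupling. On each product of cells $A\times B$ with $\alpha(A)\beta(B)>0$, put $w=\Gamma(A\times B)/(\alpha(A)\beta(B))$. Then $w\,\alpha\otimes\beta$ is a coupling of cost at most $W_1+2h$, and $\iint w^2\,\mathrm d\alpha\,\mathrm d\beta\le N_h$. Integrating (3) gives $D_\lambda\le W_1+2h+R^2N_h/(4\lambda)$, which proves uniform convergence.

For the first inequality in (2), take smooth approximations of $f=-s|\cdot-x|$ and optimize over $s$. The second is the triangle inequality, with its usual equality case. The final identity follows from the first inequality and (3) with $w=1$. ∎

### 3.2. Training without perturbation

Let $\bar\nu$ be the deterministic generator that outputs the mean of $\nu_y$.

**Theorem 3.1.** *Let $\sigma=0$ and let the $y_i$ be distinct. For every $\lambda>0$, the Full-GP and Partial-GP losses both equal*

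$$
\frac1n\sum_{i=1}^nD_\lambda(\delta_{x_i},\nu_{y_i}).
$$

*Hence $\mathcal L_n(\bar\nu)\le\mathcal L_n(\nu)$, with strict inequality unless each $\nu_{y_i}$ is carried by a half-line starting at $x_i$.*

*Proof.* Since $|\nabla d|\ge|\nabla_xd|$, both losses are at most the displayed sum. Given $f_1,\dots,f_n$, there is a critic with $d(x,y)=f_i(x)$ for $y$ near $y_i$. This proves equality. Now apply (2). ∎

## 4. Convergence analysis of the cWGAN with Full-GP

The limit of the loss is identified in Theorem 4.1, and its consequences for the trained generator are contained in Theorems 4.2 and 4.3. They rest on three assumptions.

Let $\mathcal G_L$ be the class of generators satisfying $W_1(\nu_y,\nu_{y'})\le L|y-y'|$. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence. The *trained generator* $\hat\nu$ is any measurable choice of an element of $\mathcal G_L$ whose loss is within $1/n$ of the infimum over $\mathcal G_L$.

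**Assumption 4.1 (Bounded density).** The measure $\mu_Y$ has a bounded density $p$.

**Assumption 4.2 (Stable posterior).** The family $\mu=(\mu_y)$ belongs to $\mathcal G_{L_0}$, and $L\ge L_0$.

**Assumption 4.3 (Hyper-parameters).** We have $\sigma=\sigma_n\to0$ and

$$
a_n:=n\,\omega_m\Big(4\sigma_n\sqrt{\tfrac{\log n}{m}}\Big)^m\longrightarrow a\in[0,\infty].
$$

The penalty weight is either a fixed $\lambda\in(0,\infty)$, or a sequence $\lambda_n\to\infty$ with $\lambda_n=n^{o(1)}$. In the second case we write $\lambda=\infty$.

These assumptions hold throughout the section. For finite $k$, let $\mu_{y,k}$ be the empirical measure of $k$ independent samples from $\mu_y$. Put $\mu_{y,\infty}=\mu_y$. The limit loss is

$$
\mathcal J_a(\nu)=\int\sum_{1\le k\le\infty}\pi_k\big(a\,p(y)\big)\;\mathbb E\,D_\lambda(\mu_{y,k},\nu_y)\;p(y)\,\mathrm dy. \tag{4}
$$

Let $\mathcal J_a^K$ be the same expression with $\mu_{y,k}$ replaced by $\mu_y$ for all $k\ge K$. By (3), $0\le D_\lambda\le\psi(R)$. Dominated convergence shows that $\mathcal J_a^K(\nu)$ is continuous in $a\in[0,\infty]$ and tends to $\mathcal J_a(\nu)$ as $K\to\infty$.

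For $0\le b<\infty$, let $G_n(b)$ be the graph joining $i$ and $j$ when $|y_i-y_j|\le r$, where $r=(b/(n\omega_m))^{1/m}$. Write $\mathcal C(i)$ for the cluster of $i$, and $\alpha_B$ for the empirical measure of $(x_i)_{i\in B}$. Near a Lebesgue point $y$ of $p$, the measurements rescaled by $1/r$ converge in total variation on bounded sets to a Poisson process of intensity $bp(y)/\omega_m$. Hence, for finite $k$ and almost every $y$,

$$
\mathbb P\big(|\mathcal C(1)|=k\mid y_1=y\big)\to\pi_k(bp(y)). \tag{5}
$$

For $b,\sigma>0$, the definition of $a_n$ gives

$$
\frac{r^2}{8\sigma^2}=\Big(\frac b{a_n}\Big)^{2/m}\frac2m\log n. \tag{6}
$$

Thus $r^2e^{r^2/(8\sigma^2)}$ tends to zero if $b<a$ and to infinity if $b>a$. The next lemma shows that this quantity acts as the resistance of an edge.

**Lemma 4.1.** *Let $\sigma>0$ and $|y_i-y_j|\le r$. If $v\in C^1(\mathbb R^m)$ has bounded gradient, then*

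$$
\Big|\int v\,(\phi_i-\phi_j)\Big|^2\le r^2e^{r^2/(8\sigma^2)}\int|\nabla v|^2(\phi_i+\phi_j).
$$

*Proof.* Let $\phi^{(t)}$ be the Gaussian density with covariance $\sigma^2I$ centered at $(1-t)y_i+ty_j$. Then

$$
\int v\,(\phi_j-\phi_i)=\int_0^1\!\!\int(y_j-y_i)\cdot\nabla v\;\phi^{(t)}\,\mathrm dy\,\mathrm dt.
$$

Moreover, $\phi^{(t)}=e^{t(1-t)|y_i-y_j|^2/(2\sigma^2)}\phi_i^{1-t}\phi_j^t\le e^{r^2/(8\sigma^2)}(\phi_i+\phi_j)$. Apply the Cauchy–Schwarz inequality. ∎

This will show that neighboring sections of a critic are close in $L^2$. The loss involves their point values and gradients, so we also need to smooth them at small cost.

Call a generator *regular* if $\nu_y$ has a density $q(x,y)$ that is Lipschitz on $\Omega\times\mathbb R^m$ and bounded below by a positive constant. Fix a random vector $V$ with a smooth density compactly supported in the interior of $\Omega$. Let $U$ be the uniform measure on $\Omega$. For $\nu\in\mathcal G_L$ and $0<\epsilon<1$, define

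$$
\nu_y^\epsilon=(1-\epsilon)\operatorname{Law}\big((1-\epsilon^2)X'+\epsilon^2V\big)+\epsilon U, \tag{7}
$$

where $X'\sim\nu_y$ is independent of $V$. This generator is regular, belongs to $\mathcal G_L$, and tends uniformly to $\nu$ as $\epsilon\to0$.

Put $\mathcal E_{x,\beta}(f)=\int|\nabla f|^2\,\mathrm d\rho_{x,\beta}$. For finite $\lambda$, integration along segments gives

$$
\int|f-f(x)|^2\,\mathrm d\beta\le R^2\mathcal E_{x,\beta}(f),\qquad
\Phi_{x,\beta}(f)\le C-\frac\lambda2\mathcal E_{x,\beta}(f). \tag{8}
$$

For an integer $M\ge1$, let $H$ be uniform on $\{2^{-M-1},\dots,2^{-2M}\}$ and independent of $V$. Define

$$
Sf(x)=\mathbb Ef\big((1-H)x+HV\big).
$$

We average over many scales because $\rho_{x,\beta}$ is singular at $x$.

**Lemma 4.2.** *Let $\lambda<\infty$, let $\nu$ be regular, and let $\beta=\nu_y$. The following hold uniformly in $x$, $y$ and $f$, with $C$ independent of $M$.*

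1. $\Phi_{x,\beta}(f)\le\Phi_{x,\beta}(Sf)+\frac CM\big(1+\mathcal E_{x,\beta}(f)\big)$.
2. *There is a compact set $\Omega_M\subset\operatorname{int}\Omega$ on which $\rho_{x,\beta}\ge C_M^{-1}\mathrm{Leb}$, such that $\|Sf\|_{C^2}\le C_M\|f\|_{L^2(\Omega_M)}$. Also, $\|\nabla Sf\|_{C^1}^2\le C_M\mathcal E_{x,\beta}(f)$.*
3. *For all $\alpha,\alpha'$, we have $D_\lambda(\alpha,\beta)\le D_\lambda(\alpha',\beta)+C/M+C_MW_1(\alpha,\alpha')$.*

*Proof.* Write $\mathcal E=\mathcal E_{x,\beta}(f)$. Let $\beta_u$ be the law of $(1-u)X'+uV$, with $X'\sim\beta$. We claim that

$$
\beta_u\le(1+Cu)\beta,\qquad0\le u\le1. \tag{9}
$$

For $u\le1/2$, condition on $V$. The density at $w$ is then either zero or $(1-u)^{-N_X}q(w',y)$, where $w'\in\Omega$ and $|w-w'|\le uR$. Regularity gives (9). For $u>1/2$, conditioning on $X'$ gives a bounded density, which also proves (9).

If $W=x+t(X'-x)$ and $s=h+(1-h)t$, then

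$$
(1-h)W+hV=x+s(X''-x),\qquad X''=(1-h/s)X'+(h/s)V.
$$

For uniform $t$, the variable $s$ is uniform on $[h,1]$. For every $s$, we have $\mathbb E[(H/s)\mathbf 1_{H\le s}]\le2/M$. By (9), the law of $(1-H)W+HV$ is therefore at most $(1+C/M)\rho_{x,\beta}$. Jensen's inequality shows that smoothing increases the penalty by at most $C\mathcal E/M$.

For the linear terms, the law of $V$ is at most $C\beta$, so

$$
|Sf(x)-f(x)|\le R\,\mathbb E\int_0^H|\nabla f(x+t(V-x))|\,\mathrm dt\le C2^{-M/2}\sqrt{\mathcal E}.
$$

By (9), $\int(\mathrm d\beta_h/\mathrm d\beta-1)^2\,\mathrm d\beta\le Ch$. Together with (8), this gives the same bound for $|\int(Sf-f)\,\mathrm d\beta|$. Part 1 follows.

Let $\Omega_M$ be the union of the sets $(1-h)\Omega+h\operatorname{supp}V$ over the values $h$ of $H$. The operator $S$ has a smooth kernel supported in $\Omega_M$, which gives the $C^2$ bound. For $t$ sufficiently close to one, depending only on $M$, the density of $x+t(X'-x)$ is at least $\inf q$ on $\Omega_M$. This bounds $\rho_{x,\beta}$ from below. Applying the $C^2$ bound to $f-f(x)$ and using (8) completes part 2.

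For smooth $F$, direct differentiation of the integrand shows that

$$
|\Phi_{x,\beta}(F)-\Phi_{x',\beta'}(F)|\le C\big(1+\|\nabla F\|_{C^1}^2\big)\big(|x-x'|+W_1(\beta,\beta')\big), \tag{10}
$$

for arbitrary $\beta,\beta'$. In the definition of $D_\lambda(\alpha,\beta)$, we may restrict to $f$ with nonnegative objective. By (8), these satisfy $\int\mathcal E_{x,\beta}(f)\,\alpha(\mathrm dx)\le C$, so $\|\nabla Sf\|_{C^1}\le C_M$. Part 1 and (10) now give part 3. ∎

**Theorem 4.1 (Limit of the loss).**

1. *Let $a<\infty$, $\nu\in\mathcal G_L$ and $t<\mathcal J_a(\nu)$. Then $\nu$ has a neighborhood $\mathcal O\subset\mathcal G_L$ such that $\inf_{\mathcal O}\mathcal L_n>t$ w.h.p.*
2. *For $a\in[0,\infty]$ and regular $\nu$, we have $\limsup_n\mathbb E\mathcal L_n(\nu)\le\mathcal J_a(\nu)$.*

*In particular, since $\mathcal L_n\ge0$, we have $\mathcal L_n(\nu)\to\mathcal J_a(\nu)$ in probability whenever $a<\infty$ and $\nu$ is regular.*

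*Proof of part 1.* We construct a critic that treats each small cluster separately.

*Step 1: finitely many test functions.* Choose $K$ and $b>a$ with $\mathcal J_b^K(\nu)>t$. The supremum defining $D_\lambda$ can be taken over a fixed countable family of smooth admissible functions. By monotone convergence, the strict inequality survives when $D_\lambda$ is replaced by the maximum $D^{\mathcal F}$ over a suitable finite subfamily $\mathcal F$.

Partition $\mathbb R^m$ according to which $f\in\mathcal F$ attains $D^{\mathcal F}(\mu_y,\nu_y)$. Mollifying the indicators gives a Lipschitz partition of unity $(\chi_f)$. For a fine enough mollifier, the inequality still holds with $D^{\mathcal F}(\mu_y,\nu_y)$ replaced by $\sum_f\chi_f(y)\int\Phi_{x,\nu_y}(f)\,\mu_y(\mathrm dx)$.

Using the clusters of $G_n(b)$, put $T_n=\frac1n\sum_it_i$, where

$$
t_i=\begin{cases}D^{\mathcal F}(\alpha_{\mathcal C(i)},\nu_{y_i}),&|\mathcal C(i)|<K,\\[2pt]\sum_f\chi_f(y_i)\Phi_{x_i,\nu_{y_i}}(f),&|\mathcal C(i)|\ge K.\end{cases}
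$$

Given the measurements, the $x_j$ are independent with laws $\mu_{y_j}$. Within a small cluster, these laws differ by at most $L_0Kr$ in $W_1$. By (5) and (10), $\lim_n\mathbb ET_n>t$.

A ball of radius $r$ meets a bounded number of clusters, because points in different clusters are more than $r$ apart. Changing one training pair therefore changes at most $CK$ of the bounded numbers $t_i$. The Efron–Stein inequality gives $\operatorname{Var}T_n=O(1/n)$. Hence $T_n$ converges in probability to a number larger than $t$.

*Step 2: one function per measurement.* Choose $0<b_0\le b$ with $b_0\|p\|_\infty\le e^{-2}$, and let $r_0$ be the radius of $G_n(b_0)$. The expected number of self-avoiding paths with $k$ edges in this graph is at most $ne^{-2k}$. Thus, w.h.p., all its clusters have diameter at most $r_0\log n$. Choose a measurement in each of these clusters, and let $\bar y_i$ be the one chosen for the cluster of $i$.

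On each small cluster $\mathcal C$ of $G_n(b)$, let all $f_i$ equal a maximizer for $D^{\mathcal F}(\alpha_{\mathcal C},\nu_{y_j})$, for one fixed $j\in\mathcal C$. On the other clusters, let $f_i=\sum_f\chi_f(\bar y_i)f$. Then, w.h.p.,

$$
f_i=f_j\ \text{ if }|y_i-y_j|\le r_0,\qquad\|f_i-f_j\|_\infty\le Cr\log n\ \text{ if }|y_i-y_j|\le r. \tag{11}
$$

By concavity and (10), $\frac1n\sum_i\Phi_{x_i,\nu_{y_i}}(f_i)\ge T_n-o(1)$.

*Step 3: the critic.* Put $\tau=n^{-1/m}/\log n$. Let $w_j$ be the indicator of the Voronoi cell of $y_j$, mollified with a kernel supported in the ball of radius $\tau$. Define

$$
d(x,y)=\sum_jw_j(y)f_j(x). \tag{12}
$$

Both $d$ and $\nabla_xd$ are bounded, and $\sum_j|\nabla w_j|\le C/\tau$. If $|y-y_i|=u$ and the cell of $y_j$ meets the ball $B(y,\tau)$, then $|y_j-y_i|\le2(u+\tau)$. By (11), there are three cases:

- If $u<r_0/2-\tau$, then $d(\cdot,y)=f_i$ and $\nabla_yd=0$.
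- If $r_0/2-\tau\le u<r/2-\tau$, then $|\nabla_yd|\le C\log^2n$.
- If $u\ge r/2-\tau$, then $|\nabla_yd|\le C/\tau$.

For a standard Gaussian vector $\xi$ and every $\epsilon>0$, we have $\mathbb P(|\xi|\ge s)\le C_\epsilon e^{-(1-\epsilon)s^2/2}$. Since $b>a$, (6) gives a $\gamma>0$ such that, for large $n$, the second and third cases have $\phi_i$-probability at most $n^{-\gamma}$ and $n^{-2/m-\gamma}$. As the penalty weight is $n^{o(1)}$, they contribute $o(1)$ to the objective, uniformly in the generator. Using (10), we obtain w.h.p., for all $\nu'\in\mathcal G_L$,

$$
\mathcal L_n(\nu')\ge T_n-\frac Cn\sum_iW_1(\nu'_{y_i},\nu_{y_i})-o(1).
$$

Take $\mathcal O=\{\nu':W_1(\nu'_y,\nu_y)<\eta\text{ for }|y|\le1/\eta\}$ with $\eta$ small. The law of large numbers completes the proof. ∎

*Proof of part 2.* The loss decreases with the penalty weight, so by Lemma 3.2 it suffices to treat a fixed finite $\lambda$. Fix $M$, $K\ge2$ and $0<b<a$. If $a=0$, take $b=0$, so that the graph has no edges.

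*Step 1: blocks.* The Euclidean minimal spanning tree of a cluster has edges of length at most $r$. Its degrees are bounded by a constant $\kappa=\kappa(m)$, since adjacent edges meet at angles of at least $60^\circ$.

For a cluster with at least $K$ points, root this tree and choose a deepest vertex whose subtree has at least $K$ vertices. That subtree has at most $\kappa K$ vertices. Remove it and repeat, unless fewer than $K$ vertices would remain, in which case keep the current tree whole. This divides the cluster into connected blocks with sizes between $K$ and $(\kappa+1)K$. Each smaller cluster forms one block. The blocks depend only on the measurements, and we write $B(i)$ for the block of $i$.

*Step 2: one function per block.* We may restrict to critics with nonnegative objective. Put

$$
e_i=\iint|\nabla d(\cdot,y)|^2\,\mathrm d\rho_{x_i,\nu_y}\,\phi_i(y)\,\mathrm dy,\qquad e_B=\sum_{i\in B}e_i.
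$$

The argument for (8), with the full gradient, gives $\frac1n\sum_ie_i\le C$. Let $f_i=\int d(\cdot,y)\phi_i(y)\,\mathrm dy$ and $\epsilon_n=\sigma^2+r^2e^{r^2/(8\sigma^2)}$, with the second term omitted if $b=0$. By (6), $\epsilon_n\to0$.

The lower bound on $\rho_{x_i,\nu_y}$ in Lemma 4.2 gives $\int_{\Omega_M}\int|\nabla_yd|^2\phi_i\,\mathrm dy\,\mathrm dx\le C_Me_i$. The Gaussian Poincaré inequality and Lemma 4.1 then yield

$$
\int\|d(\cdot,y)-f_i\|_{L^2(\Omega_M)}^2\phi_i\,\mathrm dy\le C_M\sigma^2e_i,\qquad
\|f_i-f_j\|_{L^2(\Omega_M)}^2\le C_M\epsilon_n(e_i+e_j),
$$

the latter for every edge $ij$. Fix $k\in B$ and let $F=Sf_k$. Summing along paths in $B$ and applying part 2 of Lemma 4.2, we find for each $i\in B$ that

$$
\int\|Sd(\cdot,y)-F\|_{C^1}^2\phi_i\,\mathrm dy\le C_{M,K}\,\epsilon_ne_B,\qquad\|\nabla F\|_{C^1}^2\le C_Me_B. \tag{13}
$$

The integrand of the objective is at most $\Phi_{x_i,\nu_y}(d(\cdot,y))$. We first replace $d(\cdot,y)$ by $Sd(\cdot,y)$, using part 1 of Lemma 4.2. Next we replace $Sd(\cdot,y)$ by $F$, using (13) and

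$$
|\Phi_{x,\beta}(F')-\Phi_{x,\beta}(F)|\le C\|F'-F\|_{C^1}\big(1+\|\nabla F\|_\infty+\|F'-F\|_{C^1}\big).
$$

Finally we replace $\nu_y$ by $\nu_{y_k}$, using (10) and $\sigma+r\le2\sqrt{\epsilon_n}$. The sum of the terms with $i\in B$ is consequently at most

$$
\sum_{i\in B}\Phi_{x_i,\nu_{y_k}}(F)+\frac CM(|B|+e_B)+C_{M,K}\sqrt{\epsilon_n}\,(1+e_B).
$$

The first term is at most $|B|D_\lambda(\alpha_B,\nu_{y_k})$. Averaging over $k\in B$ and summing over blocks gives

$$
\mathcal L_n(\nu)\le\frac1n\sum_iD_\lambda(\alpha_{B(i)},\nu_{y_i})+\frac CM+C_{M,K}\sqrt{\epsilon_n}.
$$

*Step 3: expectations.* Let $\eta_K$ be the supremum of the expected $W_1$ error of an empirical measure with at least $K$ samples, over all laws on $\Omega$. Since $\Omega$ is compact, $\eta_K\to0$.

Given the measurements, couple the samples in $B(i)$ with independent samples from $\mu_{y_i}$, at mean distance $O(Kr)$. Part 3 of Lemma 4.2 lets us replace $\alpha_{B(i)}$ by $\mu_{y_i,|B(i)|}$ if $|B(i)|<K$, and by $\mu_{y_i}$ otherwise. With (5), this gives

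$$
\limsup_n\mathbb E\mathcal L_n(\nu)\le\mathcal J_b^K(\nu)+C/M+C_M\eta_K.
$$

Let $b\to a$, then $K\to\infty$, and then $M\to\infty$. ∎

We will use the following *exclusion principle*. Let $a<\infty$ and let $\mathcal A\subset\mathcal G_L$ be closed. Suppose that for each $\nu\in\mathcal A$ there are $t<\mathcal J_a(\nu)$ and $\nu'\in\mathcal G_L$ with $\mathcal L_n(\nu')\le t$ w.h.p. Then $\hat\nu\notin\mathcal A$ w.h.p. Indeed, part 1 of Theorem 4.1 excludes a neighborhood of each such $\nu$, and finitely many of these cover $\mathcal A$.

Call the posterior *nondegenerate* if, for $\mu_Y$-almost every $y$, either $\mu_y$ is not carried by a line or its support is $\Omega$. We say that $\hat\nu$ *collapses* if $\int\operatorname{tr}\operatorname{Cov}(\hat\nu_y)\,p(y)\,\mathrm dy\to0$ in probability.

**Theorem 4.2 (The critical scale).** *Fix $L\ge L_0$ and $\lambda\in(0,\infty]$.*

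1. *If $a=\infty$, then $W_1(\hat\nu_{\hat y},\mu_{\hat y})\to0$ in probability for every $\hat y\in\operatorname{supp}\mu_Y$.*
2. *If $a=0$ and the posterior is nondegenerate, then $\hat\nu$ collapses.*

*Proof.* For part 1, take $\beta=\mu_y^\epsilon$ from (7), and put $\mathcal E=\int\mathcal E_{x,\beta}(f)\,\mu_y(\mathrm dx)$. We have $\beta\ge\epsilon U$, and the law of $V$ is at most $CU$. For $X\sim\mu_y$, integration along segments gives

$$
\big|\mathbb E[f(X)-f(X+\epsilon^2(V-X))]\big|\le C\epsilon\sqrt{\mathcal E/\epsilon},\qquad
\epsilon\Big|\int f\,\mathrm d(\mu_y-U)\Big|\le C\epsilon\sqrt{\mathcal E/\epsilon}.
$$

If $P$ is the one-sided penalty integral of $f$, then $\sqrt{\mathcal E}\le1+\sqrt P$. Therefore

$$
D_\lambda(\mu_y,\mu_y^\epsilon)\le\sup_{P\ge0}\big[C\sqrt\epsilon(1+\sqrt P)-\lambda P\big]=O(\sqrt\epsilon).
$$

Applying part 2 of Theorem 4.1 to $\mu^\epsilon$ shows that $\mathbb E\mathcal L_n(\hat\nu)\to0$.

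Now consider the compact set of $\nu\in\mathcal G_L$ with $W_1(\nu_{\hat y},\mu_{\hat y})\ge\eta>0$. By continuity, each such $\nu$ generates a joint law different from that of $(X,Y)$. Some bounded smooth critic with $|\nabla d|\le1$ then has positive population objective and no penalty. By the law of large numbers and $\sigma\to0$, the loss is bounded away from zero on a neighborhood of $\nu$ w.h.p. A finite cover proves part 1.

For part 2, let $\nu\in\mathcal G_L$ have positive integrated variance, and let $\bar x(y)$ be its mean. Then $\bar\nu\in\mathcal G_L$. By (3) and the law of large numbers,

$$
\mathcal L_n(\bar\nu)\le\mathbb E\,\psi(|X-\bar x(Y)|)+o_{\mathbb P}(1)=\mathcal J_0(\bar\nu)+o_{\mathbb P}(1).
$$

If $\nu_y$ has two distinct support points, equality in (2) requires $x$ to lie on the line through them and outside the open segment between them. Nondegeneracy thus gives $\mathcal J_0(\bar\nu)<\mathcal J_0(\nu)$. Apply the exclusion principle to the generators with integrated variance at least $\eta$. ∎

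At the critical scale, the outcome depends on the measurement. To separate different measurements, we let the capacity $L$ tend to infinity after $n$. For a Borel set $A\subset\mathbb R^m$, put

$$
\operatorname{err}_{n,L}(A)=\mathbb E\int_AW_1(\hat\nu_y,\mu_y)\,p(y)\,\mathrm dy.
$$

For $c<c_*$, let $u(c)\in(0,1/2]$ be the unique root of

$$
\sum_{k<\infty}\pi_k(c)(1-u)^k=\tfrac12. \tag{14}
$$

**Theorem 4.3 (The sharp threshold).** *Let $\lambda=\infty$ and $0<a<\infty$.*

1. *The posterior is recovered above the threshold:*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\operatorname{err}_{n,L}(\{ap>c_*\})=0.$$
2. *Let $A\subset\{ap<c_*\}$ have positive $\mu_Y$-measure. Suppose that, for each $y\in A$, the posterior $\mu_y$ has no atoms, and either it is carried by a line or $\theta(ap(y))=0$. Then*
$$\liminf_{L\to\infty}\liminf_{n\to\infty}\operatorname{err}_{n,L}(A)>0.$$
3. *Let $N_X=1$. For $ap(y)<c_*$, let $I_y$ be the interval of points $x$ at which both $\mu_y((-\infty,x])$ and $\mu_y([x,\infty))$ are at least $u(ap(y))$. The generator loses the tails outside this interval:*
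$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\int_{\{ap<c_*\}}\int\operatorname{dist}(x,I_y)\,\hat\nu_y(\mathrm dx)\,p(y)\,\mathrm dy=0.$$

By part 2, the constant $c_*$ in part 1 cannot be lowered for any $N_X$. When $N_X=1$, it is the threshold for every atomless posterior.

*Proof.* Write $\mathcal J_a(\nu)=\int j_y(\nu_y)p(y)\,\mathrm dy$, where

$$
j_y(\beta)=\sum_{k\le\infty}\pi_k(ap(y))\,\mathbb EW_1(\mu_{y,k},\beta).
$$

Each $j_y$ is convex and 1-Lipschitz. Thus $\mathcal J_a$ is continuous on $\mathcal G_L$, where regular generators are dense by (7). Theorem 4.1 and the exclusion principle give $\mathcal J_a(\hat\nu)\to\min_{\mathcal G_L}\mathcal J_a$ in probability, and hence in mean.

As $L\to\infty$, this minimum decreases to $\int(\min j_y)\,p\,\mathrm dy$. To see this, take a finite $\eta$-net of probability measures on $\Omega$, select its best element at each $y$, and mollify the indicators of the selections. The resulting mixture is Lipschitz in $y$. For a fine enough mollifier, its value is within $2\eta$ of that integral. Consequently,

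$$
\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\int\big[j_y(\hat\nu_y)-\min j_y\big]p(y)\,\mathrm dy=0. \tag{15}
$$

Below, $\theta$ and $\pi_k$ are evaluated at $ap(y)$.

*Part 1.* The triangle inequality gives

$$
j_y(\beta)-j_y(\mu_y)\ge(2\theta-1)\,W_1(\beta,\mu_y).
$$

By (15), the error vanishes on $\{2\theta-1\ge\eta\}$ for every $\eta>0$. Since $W_1\le R$, we may let $\eta\to0$.

*Part 2.* We have $W_1(\hat\nu_y,\mu_y)\ge j_y(\mu_y)-j_y(\hat\nu_y)$. By (15), it suffices to prove that $\mu_y$ does not minimize $j_y$ for $y\in A$.

Place the origin at the mean of $\mu_y$, and let $v\ne0$ be a point of its support with maximal norm. Obtain $\beta$ from $\mu_y$ by moving the mass $w>0$ of the ball $B(v,\eta)$ to $(1-s)v$. Modifying the optimal couplings accordingly gives

$$
\frac{j_y(\beta)-j_y(\mu_y)}w\le\eta+\theta s|v|+\sum_{k<\infty}\pi_k\,\mathbb E\max_{i\le k}\big(|X_i-(1-s)v|-|X_i-v|\big),
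$$

where the $X_i$ are independent with law $\mu_y$. Almost surely $X_i\ne v$. Divide the last two terms by $s|v|$ and let $s\to0$. By dominated convergence, their sum tends to

$$
\theta-\sum_{k<\infty}\pi_k\,\mathbb E\min_{i\le k}\frac{(v-X_i)\cdot v}{|v-X_i|\,|v|}.
$$

Each fraction is positive, because $|X_i|\le|v|$. The limit is therefore negative if $\theta=0$. If $\mu_y$ is carried by a line, each fraction equals one and the limit is $2\theta-1<0$. Choosing first $s$ and then $\eta$ small gives $j_y(\beta)<j_y(\mu_y)$.

*Part 3.* Let $G$ be the distribution function of $\beta$. Let $\hat F$ be that of $\mu_{y,k}$, with $k$ drawn from $(\pi_k)$. Then $j_y(\beta)=\int_\Omega\mathbb E|\hat F(x)-G(x)|\,\mathrm dx$.

Let $x_-$ be the left endpoint of $I_y$. By (14), $\gamma_y(x):=\mathbb P(\hat F(x)=0)>1/2$ for $x<x_-$. Moving all the mass of $\beta$ below $x_-$ to $x_-$ sets $G$ to zero below $x_-$ and leaves it unchanged elsewhere. Hence

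$$
j_y(\beta)-\min j_y\ge\int_{x<x_-}(2\gamma_y(x)-1)\,G(x)\,\mathrm dx.
$$

Apply this to $\beta=\hat\nu_y$ and use (15). Since $G\le1$ and $\Omega$ is bounded, the positive deterministic weight can be removed as in part 1. Finally, $\int_{x<x_-}G\,\mathrm dx=\int(x_--x)_+\,\beta(\mathrm dx)$. The right tail is treated symmetrically. ∎

### 4.1. Comparison with the Partial-GP approach of [2]

With Partial-GP, changing the critic between two measurements is free, so pooling requires substantial overlap of their Gaussians.

**Theorem 4.4.** *Let the posterior be nondegenerate and let $n\sigma_n^m\to0$. For every fixed $L\ge L_0$ and $\lambda\in(0,\infty]$, the generator trained with Partial-GP collapses.*

*Proof.* We show that part 1 of Theorem 4.1 holds for this loss with the limit $\mathcal J_0$. Given $t<\mathcal J_0(\nu)$, choose a finite family $\mathcal F$ with $\mathbb ED^{\mathcal F}(\delta_X,\nu_Y)>t$. Let $f_i\in\mathcal F$ maximize $\Phi_{x_i,\nu_{y_i}}$, and use the critic (12).

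Only $\nabla_xd$ is penalized. It is bounded, and has norm at most one when $\lambda=\infty$, so the integrand of the objective is bounded. At $y=y_i+\sigma\xi$, we have $d(\cdot,y)=f_i$ unless another measurement lies within $2(\sigma|\xi|+\tau)$ of $y_i$. This exception has probability at most

$$
Cn\|p\|_\infty\,\mathbb E(\sigma|\xi|+\tau)^m\to0.
$$

The law of large numbers and (10) give the required lower bound near $\nu$. The proof of part 2 of Theorem 4.2 now applies unchanged. ∎

Theorems 4.2 and 4.4 separate the two penalties. Throughout the range

$$
\frac{n^{-1/m}}{\sqrt{\log n}}\ll\sigma_n\ll n^{-1/m},
$$

Full-GP recovers every nondegenerate posterior satisfying our assumptions, while Partial-GP collapses. The two methods here use the same data, generator class and fixed penalty weight.

## 5. Illustrative examples

### 5.1. Scalar unknown and scalar measurement

Let $N_X=m=1$ and $\lambda=\infty$, and suppose that the posteriors have no atoms. Then $a=\lim8n\sigma_n\sqrt{\log n}$ and $c_*=\infty$, so every finite $a>0$ leaves a bias.

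Put $c=ap(y)$ and $w=e^{-c/2}$. Successive Poisson gaps are independent, and each exceeds one with probability $w$. Hence $\pi_k(c)=kw^2(1-w)^{k-1}$, and (14) has the solution

$$
u(c)=1-\frac{2}{\big(w+\sqrt{1+(1-w)^2}\big)^2}.
$$

By Theorem 4.3, the generator concentrates on a central interval whose true posterior probability is only $1-2u(c)$.

| Mean degree $c$ | $\to0$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $1-2u(c)$ | 0 | 0.415 | 0.663 | 0.883 | 0.985 |

### 5.2. Additive Gaussian noise

Let $Y=F(X)+s\xi$, where $F$ is a bounded measurable forward map and $\xi$ is an independent standard Gaussian vector. The density $p$ is bounded, and

$$
\nabla_y\int f\,\mathrm d\mu_y=s^{-2}\operatorname{Cov}\big(f(X),F(X)\mid Y=y\big).
$$

Assumptions 4.1 and 4.2 therefore hold for every prior on $\Omega$, including low-dimensional priors like those used in [1].

Since $p$ vanishes at infinity, the recovery region $\{ap>c_*\}$ is bounded for finite $a$. Also, $\theta(c)=0$ for $c<1$, by counting paths. In the setting of Theorem 4.3, atomless posteriors thus remain biased at sufficiently rare measurements, in every dimension.

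## 6. Conclusions and Outlook

For a critic of unlimited capacity, the measurement derivative in Full-GP has no effect on an unperturbed training set. Once the measurements are perturbed, it couples training pairs through the Gaussian tails, and the coupled groups are percolation clusters. Finite clusters bias the generator, while the infinite cluster pulls it toward the true posterior. With a slowly diverging penalty weight, the bias disappears as soon as the infinite cluster contains a majority of the points.

These results concern exact optimization over unrestricted critics, and the asymptotic statements keep the dimensions fixed. The experiments in [1] produce diverse samples without perturbed training. By Theorem 3.1, this diversity has to be attributed to the network architectures or the optimization procedure. Three questions remain open here: (i) how the threshold changes for a critic of finite capacity; (ii) the exact threshold for unbiased recovery at a fixed finite penalty weight; and (iii) the behavior when the measurement dimension grows with $n$.

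## References

[1] D. Ray, J. Murgoitio-Esandi, A. Dasgupta, A. A. Oberai, Solution of physics-based inverse problems using conditional generative adversarial networks with full gradient penalty, arXiv:2306.04895.

[2] J. Adler, O. Öktem, Deep Bayesian inversion, arXiv:1811.05910.

[3] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville, Improved training of Wasserstein GANs, arXiv:1704.00028.

[4] M. C. Bendel, R. Ahmad, P. Schniter, A regularized conditional GAN for posterior sampling in image recovery problems, arXiv:2210.13389.

[5] A. Arandjelović, P. V. Shevchenko, G. Tzougas, On the approximation of posterior laws in compound loss models by conditional Wasserstein GANs, arXiv:2608.27229.

[6] S. Liu, X. Zhou, Y. Jiao, J. Huang, Wasserstein generative learning of conditional distribution, arXiv:2112.10039.

[7] J. Chemseddine, P. Hagemann, G. Steidl, C. Wald, Conditional Wasserstein distances with applications in Bayesian OT flow matching, J. Mach. Learn. Res. 26 (2025).

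[8] F. Altekrüger, P. Hagemann, G. Steidl, Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems, arXiv:2303.15845.

[9] H. Petzka, A. Fischer, D. Lukovnikov, On the regularization of Wasserstein GANs, arXiv:1709.08894.

[10] T. Milne, A. Nachman, Wasserstein GANs with gradient penalty compute congested transport, arXiv:2109.00528.

[11] X. Ding, Y. Wang, Z. Xu, W. J. Welch, Z. J. Wang, CcGAN: continuous conditional generative adversarial networks for image generation, ICLR, 2021.

[12] V. Ambegaokar, B. I. Halperin, J. S. Langer, Hopping conductivity in disordered systems, Phys. Rev. B 4 (1971).

[13] A. Faggionato, Mott's law for the v.r.h. random resistor network and for Mott's random walk, arXiv:2301.06318.

[14] N. García Trillos, D. Slepčev, Continuum limit of total variation on point clouds, arXiv:1403.6355.

[15] C. Witzgall, Optimal location of a central facility: mathematical models and concepts, National Bureau of Standards Report 8388, 1964.

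[16] M. G. Bellemare et al., The Cramer distance as a solution to biased Wasserstein gradients, arXiv:1705.10743.

[17] M. Penrose, Random Geometric Graphs, Oxford University Press, 2003.

[18] G. Carlier, V. Duval, G. Peyré, B. Schmitzer, Convergence of entropic schemes for optimal transport and gradient flows, SIAM J. Math. Anal. 49 (2017).
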